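# Proof Reduction of Fair Stuttering Refinement with Unbounded Task Creation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sumners reduced fair stuttering refinement of asynchronous systems to checks on single steps of pairs of tasks. His conditions are only sufficient, and they require a fixed finite set of tasks that block one another in pairs. We give a task-level reduction that strictly contains his. It is sound when a run creates infinitely many tasks and when a task can be blocked by a combination of others. Given a history variable, it is complete for every system in which unblocked, unfinished tasks can move. Its main rank needs to follow only one moving task if, in addition, blocking is pairwise, deleting tasks preserves runs, the number of initial tasks is bounded, and created tasks make finitely many moves. For finite-state tasks whose guards forbid combinations of other tasks, we prove that refinement with unbounded task creation is PSPACE-complete.

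## 1 Introduction

Servers and schedulers accept new tasks for as long as they run. We expect each accepted task to make progress, and we expect its small steps to implement the larger steps of a specification. Fair stuttering refinement expresses both requirements. Task creation makes the first one harder to prove, since a task can be held up forever by a stream of newcomers, none of which delays it more than once.

Sumners [17] proved a reduction of this refinement to an invariant, a deadlock rank, and functions of one or two task states. He points out two limits of the result: the set of tasks is fixed and finite, and blocking is a relation between two tasks. There is also a third. His starvation rank must fall on every move of a potential blocker, and this excludes some correct systems with only two tasks.

Complete rules for fair termination on global states are classical [10,14]. More recent work seeks proofs with more structure. Well-founded proof spaces [7] treat any finite number of threads per run. First-order methods [15,16] handle unbounded domains by reasoning about the whole system. Cutoffs for guarded protocols [3,6,11] concern populations that stay fixed during a run. With task creation, starvation is decidable for asynchronous programs [8] and for shared-memory programs in which each thread is switched out a bounded number of times [4]. Both problems are non-elementary.

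We remove all three limits of Sumners' theorem, with the following results.

1. We give a reduction to single steps of finite groups of tasks. It is sound with unbounded creation and with blocking by combinations of tasks (Theorem 1). With a history variable it is complete whenever unblocked, unfinished tasks can move (Theorem 2).
2. Suppose also that blocking is pairwise, deleting tasks preserves runs, and the number of initial tasks is bounded. If created tasks make finitely many moves, each group needs only one moving task. If there is no creation, a weakening of Sumners' pairwise conditions is necessary and sufficient, with no history variable (Theorem 5).
3. For finite-state tasks whose guards forbid combinations of other tasks, refinement is PSPACE-complete (Theorem 6). Here infinitely many created tasks may each run forever. To our knowledge, decidability was not previously known.

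Sections 3 and 4 present the two stages of the reduction. Section 5 applies it to a Bakery algorithm with overtaking, and Section 6 treats finite-state tasks. Unlike the proofs in [17], ours have not been mechanized.

## 2 Preliminaries

A system has a set $Q$ of task states, called *t-states* as in [17]. Each t-state carries the *key* of its task, a natural number, and some t-states are *final*. A *state* is a finite set of t-states with distinct keys. The system is defined by:

- a set of initial states;
- *births*, which take a state $x$ to $x\cup\{b\}$, where $b$ has a new key;
- *moves* $b\to c$, which take $x$ to $x[b\to c]$ by replacing a non-final $b\in x$ with some $c\ne b$ of the same key;
- a blocking relation $a\lhd W$ between t-states and finite sets of t-states.

The births and moves available at $x$ may depend on all of $x$. A t-state $a$ is *blocked* in $x$ if $a\lhd W$ for some $W\subseteq x$, and then it has no move at $x$. Blocking is *pairwise* if $W$ is always a singleton, in which case we write $a\lhd b$.

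A *run* is an infinite sequence of states $x_0,x_1,\dots$ in which $x_0$ is initial and each step is a birth, a move, or idle. A task *stops* if it makes finitely many moves, and *starves* if it stops in a non-final t-state. A run is:

- *fair* if every task that starves is blocked at infinitely many times;
- *valid* if no task starves;
- *bad* if it is fair but not valid.

Sumners defines fairness by selecting every task infinitely often, where selecting a blocked task has no effect. His fair runs are fair in our sense. Conversely, a fair run in our sense acquires such a selection if we select all blocked tasks after each step. His task-level systems are those with a fixed finite key set, no births, no final t-states, and pairwise blocking.

Fix an implementation, a specification, and a map $m$ between their t-states. We require that $m$ preserve keys and that $m(b)$ be final exactly when $b$ is. The implementation *refines* the specification if the image under $m$ of every fair run is a valid run of the specification. An implementation that refines its specification has no bad run.

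Two properties will be used for completeness. A system is *total* if every unblocked, non-final member of a reachable state has a move. In a total system, round-robin scheduling without births extends every finite prefix of a run to a fair run.

A system is *hereditary* if subsets of initial states are initial, and every birth or move available at $x$ is available at each subset of $x$ (containing the mover, for a move). In a hereditary system we may *delete* any set of tasks from a run, replacing their steps by idle steps, and obtain another run. This is the standard deletion argument for conjunctive guards [6].

## 3 Proof Reduction to Single Steps of Views

Our goal is to refute the hypothesis that some unfinished task never makes visible progress again. We do this by enlarging the hypothesis while an ordinal decreases.

A *view* is a triple $v=(k,F,G)$, where $k$ is a key, called the *target*, and $F,G$ are disjoint sets whose union is a state. It represents the hypothesis that the image of task $k$ never changes again and that the tasks in $F$ never move again. The tasks in $G$ are *watched*: we follow their moves. The term comes from view abstraction for safety [2].

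The view *fits* $x$ if $F\cup G\subseteq x$. A move is *admitted* by $v$ unless it changes the image of the target. For $W\subseteq x$, put

$$\mathrm{watch}(v,W)=(k,\,F,\,G\cup(W\setminus F)),\qquad \mathrm{stop}(v,W)=(k,\,F\cup W,\,G\setminus W).$$

A *certificate* supplies the following definitions:

- an inductive invariant $\mathit{Inv}$;
- a set $\mathcal V$ of views;
- for each $v\in\mathcal V$, an ordinal $\mu(v)$, a key $\mathrm{lead}(v)$, and a set $U(v)\subseteq Q$ that will contain all newcomers;
- an ordinal $\rho(a,W)$ for each t-state $a$ and finite set $W$ of t-states.

We write $u\prec v$ when $u\in\mathcal V$ and $\mu(u)<\mu(v)$. Lexicographically ordered tuples of ordinals may be used as ordinals. The first three properties of a certificate are required for every $x\in\mathit{Inv}$.

> **map-matches.** Initial states have initial images. If a birth or move takes $x$ to $y$, then $m(x)=m(y)$ or the specification has a step from $m(x)$ to $m(y)$.
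>
> **view-start.** If $a\in x$ is not final, then $(\mathrm{key}(a),\emptyset,\{a\})\in\mathcal V$.
>
> **rank-holds.** If $a\in x$, $W\subseteq x$, and $b\to c$ is a move at $x$ with $b\in W\setminus\{a\}$, then $\rho(a,W[b\to c])\le\rho(a,W)$.

Call $(a,W)$ *fading* if this inequality is strict for all such $x$ and all such moves. The remaining properties are required for every $x\in\mathit{Inv}$ and every $v=(k,F,G)\in\mathcal V$ that fits $x$.

> **view-new.** Every t-state that can be born at $x$ lies in $U(v)$. If $b\to c$ is a move at $x$ and $b\in U(v)\setminus(F\cup G)$, then $c\in U(v)$.
>
> **view-step.** Let $b\to c$ be an admitted move at $x$ with $b\in G$, and let $u=(k,F,G[b\to c])$. Either $u\prec v$, or $\mathrm{key}(b)\ne\mathrm{lead}(v)$ and $u$ is a member of $\mathcal V$ with the same $\mu$, lead and $U$ as $v$.
>
> **view-lead.** The state $x$ has a member $a$ with key $\mathrm{lead}(v)$, and:
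>
> 1. if $a\notin F\cup G$, then $\mathrm{watch}(v,\{a\})\prec v$;
> 2. if $a\in G$, then $\mathrm{stop}(v,\{a\})\prec v$;
> 3. if $a\in F$, then $a$ is not final, and every $W\subseteq x$ with $a\lhd W$ satisfies one of:
>    - (a) $\mathrm{watch}(v,W)\prec v$;
>    - (b) $W\cap U(v)=\emptyset$, the pair $(a,W)$ is fading, and $\mathrm{stop}(v,W)\prec v$.

The last clause separates two sources of delay. The tasks already present are finite in number, so $\rho$ can account for them without placing them in the view. A newcomer that helps to block the lead must lower $\mu$.

**Theorem 1.** *An implementation that has a certificate refines its specification.*

*Proof.* Take a fair run. By map-matches, its image is a run of the specification. Suppose the image is not valid. Then the image of some task is eventually constant and non-final.

Call a view $(k,F,G)$ *true at time $t$* if it fits $x_t$, the image of $k$ does not change after $t$, and no task of $F$ moves after $t$. By view-start, some member of $\mathcal V$ is true at some time. Among all such members and times, choose $v_t$ and $t$ with $\mu(v_t)$ least.

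For $s\ge t$, obtain $v_s$ by updating the watched tasks to their t-states at time $s$. The view $v_s$ is true at $s$, and every move after $t$ is admitted. By induction, view-step and minimality show that all $v_s$ lie in $\mathcal V$ and have the same $\mu$, lead and $U$. They also show that the lead, if watched, never moves after $t$.

Let $a$ be the t-state of the lead at time $t$. In case 1 or 2 of view-lead, we obtain a smaller view that is true at $t$, a contradiction. Hence $a\in F$, and the lead starves. By fairness there are infinitely many times $s\ge t$ with a set $W_s\subseteq x_s$ such that $a\lhd W_s$. Since $\mathrm{watch}(v_s,W_s)$ is true at $s$, alternative (a) is impossible. Thus (b) holds at each of these times.

By view-new, a task born after $t$ always lies in $U(v_t)$. The keys of $W_s$ therefore occur in the finite state $x_t$. So one set of keys $L$ is the key set of infinitely many $W_s$. Write $L(s)$ for the t-states of these tasks at time $s$. By rank-holds, $\rho(a,L(s))$ never increases after $t$.

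Suppose some task of $L$ moves infinitely often. After each time with $L(s)=W_s$, the next move by a task of $L$ lowers $\rho(a,L(s))$, because $(a,W_s)$ is fading. This gives an infinite descent of ordinals.

Hence every task of $L$ stops. For a sufficiently late $s$ with $L(s)=W_s$, the view $\mathrm{stop}(v_s,W_s)$ is true at $s$. By (b), this contradicts minimality. ∎

For the converse we add a history variable, as is usual in refinement proofs [1]. A *computation* is a finite prefix of a run with no idle steps. In the *history extension* of a system, each t-state also records the computation up to the step that produced it. Initial tasks record the initial state. A task that is born or moves extends the longest record in the current state by its own step; if that state is empty, it starts from the computation consisting of the empty state. Everything else, including $m$, ignores the records. The runs of the extension correspond exactly to those of the original system.

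The next proof adapts the transfinite construction of helpful directions [10,14] to views.

**Theorem 2.** *A total implementation refines its specification if and only if its history extension has a certificate.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, let $\mathit{Inv}$ be the reachable states of the extension. Every computation extends to a fair run, so map-matches holds. Set $\rho=0$, and let each $U(v)$ contain all t-states. Then rank-holds and view-new hold.

Consider the views with $F\cup G\ne\emptyset$ that fit some reachable state. Let $\pi(v)$ be the longest record in $v$. The underlying t-states of $v$ all belong to the last state of $\pi(v)$.

Call a key $l$ *eligible* for $v$ if it occurs in that last state and is not the key of a final member of $v$. Every reachable state $x$ that $v$ fits then has a member $a$ with key $l$. The *$l$-successors* of $v$ are the following views, taken over all such $x$:

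- if $a\notin F\cup G$, the view $\mathrm{watch}(v,\{a\})$;
- if $a\in G$, the view $\mathrm{stop}(v,\{a\})$ and the results of admitted moves of $a$ at $x$;
- if $a\in F$, the views $\mathrm{watch}(v,W)$ with $W\subseteq x$ and $a\lhd W$.

We assign ranks by transfinite recursion. Let $X$ be the set of views ranked so far. For $v\notin X$ and eligible $l$, let $R(v,l)$ consist of $v$ and all views obtained from it by admitted moves of watched tasks other than $l$, without entering $X$. Each move may be taken at any reachable state that the current view fits. The key $l$ remains eligible throughout $R(v,l)$.

If, for some $v$ and $l$, all $l$-successors of members of $R(v,l)$ lie in $X$, give every member of $R(v,l)$ the next ordinal and the lead $l$. Stop when there is no such pair, and let $\mathcal V$ be the ranked views. Both view-step and view-lead hold by construction.

It remains to prove view-start. Suppose $v_0=(\mathrm{key}(a),\emptyset,\{a\})$ is unranked, where $a$ is a non-final member of a reachable state. Since the recursion has stopped, from any unranked view we can *serve* any eligible key $l$: make finitely many admitted moves of other watched tasks, then pass to an unranked $l$-successor. Starting at $v_0$, consider every key infinitely often, and serve it whenever it is eligible. This produces views $v_0,v_1,\dots$.

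Each $\pi(v_i)$ is a prefix of $\pi(v_{i+1})$. Between their ends, a task of $v_i$ makes only the moves made in the views, because any other move would change its record. Let the limit run be the union of these computations, followed by idle steps if the union is finite.

Every task of the limit run eventually enters the views. If it never becomes final, it is served infinitely often, and there are two cases.

- It remains watched. Then it moves infinitely often.
- It enters $F$. Then it is blocked in the last state of $\pi(v_i)$ for infinitely many $i$. If the lengths of these computations are unbounded, it is blocked at infinitely many times. Otherwise it is blocked throughout the idle suffix.

The limit run is therefore fair. The target makes only admitted moves after $\pi(v_0)$, so its image remains $m(a)$, which is not final. This contradicts refinement. ∎

## 4 Proof Reduction to One Moving Task

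The construction in Theorem 2 may watch many tasks and makes no use of $\rho$. We now show when a rank on pairs can do most of the work.

We first remove the target from the obligations. A *stuttering rank* is an ordinal function $r$ on t-states such that $r(c)<r(b)$ for every move $b\to c$ from $\mathit{Inv}$ with $m(b)=m(c)$.

**Lemma 3.** *Given a stuttering rank, it suffices to supply a certificate on pairs $(F,G)$ with $F\ne\emptyset$, in which all moves are admitted and view-start asks for $(\{a\},\emptyset)\in\mathcal V$.*

*Proof.* Attach every possible target to each pair. Choose an ordinal $\beta$ above all their ranks. For non-final $a$, add the view $(\mathrm{key}(a),\emptyset,\{a\})$ with rank $\beta+r(a)$, lead $\mathrm{key}(a)$, and $U=Q$. An admitted move of $a$ leads to a non-final t-state and lowers $r$. Stopping $a$ gives a rank below $\beta$. ∎

**Corollary 4.** *Suppose there are no births, blocking is pairwise, and states of the inductive invariant $\mathit{Inv}$ have at most $n$ tasks. Refinement follows from map-matches, a stuttering rank, and these two properties for all $x\in\mathit{Inv}$:*

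> **pair-rank.** If $a\in x$ is not final and $b\to c$ is a move at $x$ with $b\ne a$, then $\rho(a,c)\le\rho(a,b)$, and the inequality is strict when $a\lhd b$.
>
> **no-deadlock.** Every $F\subseteq x$ that has a non-final member has a non-final member blocked by no member of $F$.

*Proof.* Use Lemma 3 with the pairs $(F,\emptyset)$, for $F$ as in no-deadlock. Take $\mu=n-|F|$ and $U=\emptyset$, and let no-deadlock choose the lead. Put $\rho(a,\{b\})=\rho(a,b)$ for non-final $a$, and make all other values zero. A blocker of the lead lies outside $F$, so alternative (b) applies. The remaining properties are immediate. ∎

Sumners' theorem is a special case. His matching conditions give map-matches and a stuttering rank. His ordinal `t-nlock` decreases from a blocked task to its blocker, so a member of $F$ minimizing it witnesses no-deadlock. His predicate `t-noblk`$(a,b)$ excludes $a\lhd b$ and is preserved by moves of $b$. While it is false, each move of $b$ either establishes it or lowers the positive rank `t-nstrv`$(a,b)$. We obtain pair-rank by taking $\rho=0$ where `t-noblk` holds and $\rho=$ `t-nstrv` elsewhere.

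The inclusion is strict. Let one task alternate between $a$ and $a'$, and let another have the moves

$$u\leftrightarrow u',\qquad u\to b\to w,\qquad w\leftrightarrow w'.$$

Start at $\{a,u\}$, let $a\lhd b$ be the only blocking, and use the system as its own specification. Corollary 4 applies with $\rho(a,\cdot)=1$ on $u,u',b$ and zero otherwise. Under Sumners' conditions, `t-noblk`$(a,\cdot)$ must fail at $b$, and hence at $u$ and $u'$. Then `t-nstrv` would have to decrease around the cycle $u\leftrightarrow u'$, which is impossible.

**Theorem 5.** *Let the implementation be total and hereditary, with pairwise blocking and at most $n$ tasks in each initial state.*

1. *If there are no births, refinement holds if and only if the conditions of Corollary 4 can be met. No history variable is needed.*
2. *If every task that is born stops, in every run, then refinement holds if and only if the history extension has a certificate with $|G|\le1$ in every view. Moreover, $\rho$ can be taken to be a function of two t-states of the original system.*

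*Proof.* Only necessity remains. Assume refinement, and let $\mathit{Inv}$ be the reachable states. As before, map-matches holds. By deletion, every subset of a reachable state is reachable.

*The stuttering rank.* Consider the moves at reachable one-task states that leave the image unchanged. An infinite path of these moves would give a fair run with an invalid image. So they form a well-founded relation, and we let $r$ be its height function. By heredity, $r$ is a stuttering rank.

*The pair rank.* Form a graph on the pairs $(a,b)$ such that $a\ne b$, $a$ is not final, and $\{a,b\}$ is reachable. Draw an edge to $(a,c)$ for each move $b\to c$ at $\{a,b\}$. Mark it if $a\lhd b$. A path with infinitely many marked edges would give a bad run of two tasks. We can therefore define, by well-founded recursion,

$$\rho(a,b)=\sup\{\rho(a,c)+1 : \text{some path from }(a,b)\text{ to }(a,c)\text{ has a marked edge}\}.$$

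This value does not increase along an edge, and it decreases along a marked edge. By heredity, pair-rank holds.

If a subset $F$ of a reachable state violated no-deadlock, then reaching $F$ and idling there would be a bad run. This proves part 1.

*Ranks for stopped tasks.* A *timed path* lists finitely many consecutive t-states of one task, beginning with its first, together with the times at which they are entered. We call it final, or say that it blocks or is blocked, according to its last t-state. A set $P$ of timed paths is *realizable* if some run has exactly these tasks, each following its path and then stopping.

The union of an increasing sequence of finite realizable sets is realizable. Indeed, at most $n+t$ of its tasks are present by time $t$. They all belong to one set in the sequence, whose run supplies all the steps up to $t$.

Let $P$ be finite and realizable, and let $a\in P$ be non-final. A timed path is *late for $P$* if it begins after every time listed in $P$. Call $b$ an *answer* to $(P,a)$ if $P\cup\{b\}$ is realizable and either

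- $b$ blocks $a$, or
- $b$ is late for $P$ and some t-state on $b$ blocks $a$.

Define $\alpha(P)$ inductively as the least ordinal $\gamma$ for which there is a non-final $a\in P$ such that every answer $b$ to $(P,a)$ has $\alpha(P\cup\{b\})<\gamma$. Fix such an $a$ for each ranked $P$.

We claim that every finite realizable $P$ with a non-final member is ranked. In an unranked set, every non-final member has an answer whose addition leaves the set unranked. Add such answers repeatedly, answering each non-final member infinitely often, including those added along the way. The union is realized by a run. In this run, a non-final task that receives an answer of the first kind is eventually blocked forever. Any other non-final task receives infinitely many late answers, which block it at increasing times. The run is bad, which proves the claim.

*The certificate.* On the t-states that born tasks can reach, let $\tau$ be the height function for moves at one-task states. It exists because an infinite path would give, by deletion, a run in which a born task moves forever. By heredity, every move of a born task lowers $\tau$.

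Each t-state in a reachable state of the history extension determines a timed path. By deletion, every subset $F$ of such a state determines a realizable set, and we carry over the terminology above. For each such $F$ with a non-final member, let $a$ be its fixed member. Use Lemma 3 with these views:

| View | $\mu$ | Lead | $U$ |
|---|---|---|---|
| $(F,\emptyset)$ | $(\alpha(F),1,0)$ | key of $a$ | t-states late for $F$ |
| $(F,\{b\})$, with $b$ a late answer to $(F,a)$ | $(\alpha(F),0,\tau(b))$ | key of $b$ | all t-states |

Let $r$, $\rho$ and $\tau$ ignore records, and extend $\rho$ as in Corollary 4. Then view-start and rank-holds hold. A task born at a state containing $F$ is late for $F$ and remains so, which gives view-new.

A move of a watched late answer produces another late answer and lowers $\tau$. Stopping it lowers $\alpha$. This proves view-step and case 2 of view-lead.

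Finally, let $b$ block $a$ in a reachable state containing $F$. Then $b$ is an answer. If it is late, watching it lowers $\mu$, so (a) holds. Otherwise it lies outside $U$, the pair is fading, and stopping it lowers $\alpha$, so (b) holds. ∎

## 5 Example – A Bakery Algorithm with Overtaking

Sumners observes that one could handle creation by forbidding new tasks to block existing ones, and he regards this as too restrictive. We verify a variant of Lamport's Bakery algorithm [13] that violates the restriction. Customers choose their own numbers and may jump the queue. Progress depends on served customers closing a door on later arrivals, an idea familiar from Szymański's algorithm [18].

A t-state $a$ has a key $k_a$, a natural number $p_a$, and one of the locations `wait`, `crit`, `door` and `done`. Only `done` is final. At `door` it also has a bound $M_a$. Let $\mathrm{floor}(x)$ be the least natural number greater than the numbers of all tasks at `crit` or `door` in $x$.

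The initial state is empty. A task may be born at `wait` with any new key and any number at least $\mathrm{floor}(x)$. It then passes through the four locations in order. On entering `door` it chooses a bound at least as large as every number present. We have $a\lhd b$ in exactly these cases:

| Location of $a$ | Location of $b$ | Condition |
|---|---|---|
| `wait` | `wait` or `crit` | $(p_b,k_b)<(p_a,k_a)$ lexicographically |
| `door` | `wait` | $p_b\le M_a$ |
| `door` | `door` | $p_b<p_a$ |

A birth is possible in every state. A task waiting with number 1 can be overtaken by arbitrarily many newcomers with number 0.

The specification has the same locations without numbers or bounds. Births are unrestricted, and its only blocking is that `crit` blocks `wait`. The map $m$ forgets numbers and bounds.

Our invariant says that a task at `crit` has the least pair $(p,k)$ among the tasks at `wait` or `crit`. Entry to `crit` preserves this by the first blocking rule, and births preserve it by the floor. Thus a task at `crit` blocks every waiting task, and map-matches follows. Every move changes the image, so Lemma 3 applies. Let $j(b)$ be the number of moves left to $b$. Take $\rho(a,\{b\})=j(b)$, with all other values zero. Every pair $(a,\{b\})$ is then fading.

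Order the locations by `crit` $<$ `wait` $<$ `door`, and put $\lambda(b)=(\text{location of }b,\ p_b,\ k_b)$. Inspection of the table shows that $a\lhd b$ implies $\lambda(b)<\lambda(a)$.

For a nonempty state $F$ with no final member, let $a$ minimize $\lambda$ on $F$. Let $\mathrm{top}(a)$ be $M_a$ at `door` and $p_a$ otherwise. Define

$$\alpha(F)=\bigl(\lambda(a),\ \max(0,\ \mathrm{top}(a)+1-\mathrm{floor}(F))\bigr).$$

When $a$ is not at `crit`, call a non-final $b$ with key outside $F$ a *rival* if:

- $\mathrm{floor}(F)\le p_b\le\mathrm{top}(a)$; and
- if $a$ is at `wait`, then $(p_b,k_b)<(p_a,k_a)$, and also $M_b\ge p_a$ if $b$ is at `door`.

Give $(F,\emptyset)$ the rank $(\alpha(F),4)$, the lead $k_a$, and $U=\{b:p_b\ge\mathrm{floor}(F)\}$. For each rival $b$, give $(F,\{b\})$ the rank $(\alpha(F),j(b))$, the lead $k_b$, and $U=Q$. Clearly view-start holds. The floor is monotone under inclusion and numbers do not change, so view-new holds.

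For view-step, a rival at `door` is blocked by $a$, by the second or third row of the table. Any other move of a rival produces a rival and lowers $j$.

For case 2 of view-lead, stopping a rival at `wait` or `crit` lowers the first component of $\alpha$. Stopping a rival at `door` leaves $a$ minimal and raises the floor to $p_b+1\le\mathrm{top}(a)+1$. This lowers the second component.

For case 3, a blocker of $a$ that lies in $U$ is a rival, so (a) holds. Any other blocker has smaller $\lambda$, so stopping it lowers $\alpha$ and (b) holds.

By Theorem 1, the algorithm provides mutual exclusion and completes every task in every fair run, including runs with infinitely many arrivals.

## 6 Further Reductions for Finite-State Tasks

Theorem 5 assumes pairwise blocking and that created tasks stop. For finite-state tasks we can decide refinement without either assumption.

A *guarded system* has a finite set of locations, some of them final. A t-state is a key together with a location. Each transition is a birth at a location, or a move from a non-final location to a different location. It carries a list of nonempty *forbidden multisets* of locations, and is enabled when the locations of the other tasks contain none of them. A non-final task is blocked when it has no enabled transition. The initial states are those whose locations are contained in a given multiset. Multisets are written in unary.

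These systems are total and hereditary. Forbidding only singletons gives the conjunctive guards of [6].

**Theorem 6.** *Given two guarded systems and a map $m$ on locations, deciding refinement is PSPACE-complete. So is deciding whether every fair run of a guarded system is valid. Both lower bounds hold even when every fair run with finitely many births is valid.*

Let $N$ be the input size. We use two immediate facts. A blocked task is blocked by a set of at most $N$ others, since one forbidden multiset per transition suffices. Also, two tasks at the same location in a state are either both blocked or both unblocked.

The difficulty is that a bad run may accumulate infinitely many tasks, each of which must be treated fairly. We first put such a run into a regular form.

A *scheme* consists of lists of locations $c$ and $p$, of lengths at most $N(N+1)$ and $N^2$, and a nonempty set of *marked* positions in $c$ whose locations are not final. A location is *resting* if it is final or occurs at a marked position.

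An *$n$-segment* is a finite sequence of steps that starts with *core* tasks at $c$ and *old* tasks at $n$ copies of $p$. During it, $|p|$ *new* tasks are born, and the following hold.

> **S1.** No marked task moves, and each is at some moment blocked by core and new tasks alone.
>
> **S2.** Each core or old task ends where it began. It moves at least once unless that location is resting.
>
> **S3.** The new tasks end at $p$.

**Lemma 7.** *A guarded system has a bad run if and only if some scheme has $c$ reachable and has an $n$-segment for every $n\ge0$.*

*Proof.* Given such a scheme, reach $c$ and concatenate the segments for $n=0,1,\dots$, renaming keys and inserting an idle step between segments. The marked tasks starve. By S2, any task that starves does so at the location of a marked task. By S1 it is blocked in every sufficiently late segment. The run is therefore bad.

Conversely, take a bad run. For each location $q$ at which some task starves, fix such a task $k_q$. At each of the infinitely many times $t$ when $k_q$ is blocked, choose a blocking set $W_{q,t}$ of at most $N$ keys. Let $C_q$ be maximal under inclusion among the sets contained in infinitely many $W_{q,t}$, and keep only the times with $C_q\subseteq W_{q,t}$. By maximality, any key outside $C_q$ occurs at only finitely many of these times. Consequently:

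$$\text{for every }s\text{ there is }t>s\text{ such that all tasks of }W_{q,t}\setminus C_q\text{ are born after }s. \tag{$*$}$$

Put $C=\bigcup_q(C_q\cup\{k_q\})$, and mark the tasks $k_q$. Choose $s_0$ so late that all tasks of $C$ are present and those that stop have stopped.

Given $s_i$, apply $(*)$ with $s=s_i$ for each $q$. Let $B_i$ be the union of the resulting sets $W_{q,t}\setminus C_q$, so that $|B_i|\le N^2$. Choose $s_{i+1}$ after all these times, and so late that:

- every task of $B_i$ that stops has stopped;
- every task of $C\cup B_0\cup\dots\cup B_{i-1}$ that never stops has moved since $s_i$.

Colour each pair $i<j$ by two lists, ordered by key: the locations of $C$ at $s_i$, and the locations of $B_i$ at $s_j$. There are finitely many colours. By Ramsey's theorem, there is an infinite sequence $i_0<i_1<\cdots$ whose pairs all have one colour $(c,p)$. (Ramsey's theorem is also used for starvation, in a different model, in [4].)

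By deletion, $c$ is reachable. Restrict the steps from $s_{i_n}$ to $s_{i_{n+1}}$ to the tasks of $C\cup B_{i_0}\cup\dots\cup B_{i_n}$. The choice of $B_{i_n}$ gives S1. The common colour gives the required starting locations, S3, and the first part of S2. A core or old task that does not move in this interval has already stopped, so its location is resting. The restriction is therefore an $n$-segment. ∎

To decide whether all the segments exist, we use the sequential flows of Colcombet, Fijalkow and Ohlmann [5]. An instance has a finite vertex set $V$, a finite alphabet of capacity matrices in $(\mathbb N\cup\{\omega\})^{V\times V}$, and a set $E\subseteq V\times V$. The value $\omega$ imposes no bound. A word $A_1\cdots A_\ell$ *carries $n$* if finitely many tokens can each be assigned a sequence of $\ell+1$ vertices such that:

- at step $i$, at most $A_i(v,v')$ tokens go from $v$ to $v'$;
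- for each $(v,v')\in E$, at least $n$ tokens start at $v$ and end at $v'$.

We rely on the following result of Gimbert, Mascle and Totzke [9, Section 5.1], the unboundedness case of their Fair Sequential Flow Problem.

> It is decidable in polynomial space whether, for every $n$, some word carries $n$.

**Lemma 8.** *Whether a scheme has an $n$-segment for every $n$ is decidable in polynomial space.*

*Proof.* Tokens will represent old tasks. For each location $d$ occurring in $p$, take a holding vertex $(d,*)$ and vertices $(d,q,f)$, where $q$ is a location and $f\in\{0,1\}$. Here $d$ is the starting location, $q$ is the current location, and $f=1$ means that no further move is required. Put into $E$ the pair from $(d,d,f_d)$ to $(d,d,1)$, where $f_d=1$ exactly when $d$ is resting.

We use the following *commands*, in which unspecified capacities are zero:

- $\mathrm{skip}$ has capacity $\omega$ on every loop;
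- $\mathrm{test}(v,j)$, for $0\le j\le N$, has capacity $j$ on the loop at $v$ and $\omega$ on the other loops;
- $\mathrm{shift}(v,v')$, for $v\ne v'$, has capacity $1$ on $(v,v')$ and $\omega$ on every loop.

A nondeterministic machine guesses a segment and emits commands. It stores the locations of the core and new tasks, with flags for their obligations in S1–S3. This takes polynomial space.

To *check* a transition, the machine treats each forbidden multiset $Z$ as follows. It guesses a location $q$ and a bound $j_v$ for every vertex $v=(d,q,f)$. It verifies that $\sum_v j_v$, plus the number of stored tasks at $q$ other than the acting task, is less than $Z(q)$. It then emits all the commands $\mathrm{test}(v,j_v)$.

For a birth, or a move of a stored task, the machine checks the transition and updates its store. For a move of an old task from $q$ to $q'$, it guesses $d$ and $f$ and performs this block:

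1. emit $\mathrm{shift}((d,q,f),(d,*))$;
2. check the transition;
3. emit $\mathrm{shift}((d,*),(d,q',1))$ and $\mathrm{test}((d,*),0)$.

It accepts when S1, S3, and the core part of S2 hold.

An $n$-segment translates step by step into an accepted command word that carries $n$. Conversely, suppose an accepted word carries $n|p|$. For each $d$, keep from the tokens serving its pair exactly $n$ times the multiplicity of $d$ in $p$. Discard all other tokens, which respects every capacity. The holding vertices are empty between blocks, so each block moves at most one token. Omit the blocks that move none. The tests show that each remaining transition is enabled, and the pairs in $E$ enforce S2 for the old tasks. We obtain an $n$-segment.

It remains to encode acceptance in the flow instance. We use the cell-by-cell encoding of Kozen [12]. Give the machine one tape of polynomial length, a fixed starting configuration, a unique and different accepting configuration, and polynomially many instructions, each labelled with a command. Add a component of vertices for each tape cell, representing its possible symbols. Add one more component for the control state and head position.

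A letter consists of an instruction and a head position. On the token vertices it acts as the instruction's command. In the control component and the scanned cell's component, it gives capacity $\omega$ only to the edge describing the instruction's effect. In every other cell it gives capacity $\omega$ to the loops. For each new component, add to $E$ the pair of its starting and accepting values.

For $n\ge1$, a word now carries $n$ exactly when it describes an accepting computation whose commands carry $n$. The instance has polynomial size, so the cited theorem applies. ∎

*Proof of Theorem 6.* We enumerate the schemes in polynomial space. By deletion, reachability of $c$ involves only $|c|$ tasks and can be tested in polynomial space. Lemmas 7 and 8 then decide whether a bad run exists.

Refinement can fail in just two other ways.

First, map-matches may fail on the reachable states. For initial states this is a comparison of multisets. For a step, it is witnessed by the acting task and at most $N$ others, which disable all matching transitions of the specification. By deletion, we need only search states of this size.

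Second, a task may move infinitely often while its image is eventually constant. By deletion, this happens exactly when the one-task system has a reachable cycle with constant image.

Both conditions can be tested in polynomial space, and each yields a fair run that violates refinement. This proves the upper bounds.

For hardness we reduce from the PSPACE-complete problem of whether deterministic finite automata $D_1,\dots,D_h$ accept a common word [12]. By appending an end marker $\#$, we may assume that each $D_i$ has one accepting state $f_i$, entered only on $\#$ and having no outgoing transitions.

A task simulating $D_i$ is born at a start location, which represents the initial state of $D_i$ and has phase $0$. It later occupies *running* locations $(i,s,\varphi,\sigma)$. These record an automaton state $s$, a phase $\varphi\in\mathbb Z_3$, and the last letter $\sigma$.

Births are forbidden while any task is running. A task of phase $\varphi$ may follow an automaton transition on $\sigma$ and enter phase $\varphi+1$. This is forbidden if another task has phase $\varphi-1$, or is running with phase $\varphi+1$ and a different last letter. Every start or running location also has an unguarded exit to an unguarded cycle $z\leftrightarrow z'$, whose locations occur in no guard.

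The initial multiset consists of one location $w$. Its only transition leads to $z$, and is forbidden by the three multisets

$$\{(i,f_i,\varphi,\#):1\le i\le h\},\qquad \varphi\in\mathbb Z_3.$$

No location is final, and only the task at $w$ can be blocked.

Suppose it is blocked at some time, and consider the $h$ blocking tasks up to that time. None has exited, so all were born before any began to read. The guards keep the numbers of letters they have read within one of each other. The first to read a given position cannot advance until all have read it, which forces them to read the same letter. Their final phases agree, so they have read the same word, and every $D_i$ accepts it.

Conversely, given a common word, repeatedly create $h$ tasks, let them read it in lockstep and block $w$, and then let them exit. Move all exited tasks between repetitions. This is a bad run. Thus a bad run exists exactly when the automata accept a common word.

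In a fair run, each task occupies an accepting location for at most one finite interval. With finitely many births, $w$ is therefore blocked only finitely often, and the run is valid. Finally, taking the system as its own specification, with $m$ the identity, makes refinement equivalent to the absence of bad runs. ∎

Two limits remain. Theorem 2 gives no bound on the number of watched tasks, and its history variable records the whole computation. Theorem 5 needs only one watched task, but under its stated hypotheses, and it does not bound the number of stopped tasks in a view. We do not know a general criterion for when infinite-state systems whose created tasks run forever have certificates with boundedly many watched tasks.
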